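# Maximin Duality for MIMO Interference Networks: When Uplink and Downlink Have the Same Optimization Landscape

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dotzler, Riemensberger, and Utschick paired a MIMO interference network under conic constraints with a dual network and showed that the two weighted sum-rate problems share their optimality conditions. Since the problems are nonconvex, this leaves open whether they share their local optima. We answer this question for the maximin problem, in which the transmit covariances are chosen before the worst-case noise, signals are Gaussian, and interference is treated as noise. We allow all channels, all limits on the number of streams, and all polar pairs of compact convex constraint sets that contain positive definite elements. The strict superlevel sets of the downlink and uplink weighted sum rates are then homotopy equivalent, compatibly across levels. In particular, the two problems have the same optimal value, and their peaks correspond one to one, with equal heights and equal passes between them. Under mild regularity assumptions, a utility has this duality in all networks if and only if it is quasiconvex in the inverse stream SINRs. For α-fair rate utilities with at least two links, this means α ≤ 2. If both noise sets are products over the links, as in the classical sum-power duality, the equivalence holds for every continuous nondecreasing function of the rates.

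**Keywords:** MIMO; interference network; duality; worst-case noise; local optima; homotopy

## 1. Introduction

Network dualities compare what two networks can achieve. Under one linear power constraint, a network and its reciprocal have the same rate region with Gaussian signaling. This was shown first for broadcast and multiple access channels [2–4] and then for general interference networks [5]. Under several constraints, the noise of the dual network becomes a variable that is chosen in the least favorable way. This minimax form is due to Yu [6]. It is exact for problems with hidden convexity, such as dirty paper coding and beamforming with signal-to-interference-and-noise ratio (SINR) targets [7–9]. For nonconvex networks with several constraints, duality has mainly served to describe stationary points and to design local algorithms [10–12].

Dotzler, Riemensberger, and Utschick [1] gave the subject a symmetric form. In their model, all transmit and noise covariances obey linear conic constraints, and the noise constraint of each network determines the transmit constraint of the other. They showed that the two weighted sum-rate problems share one system of optimality conditions [1, Lemma 11]. They also noted that this system can have many solutions with different utilities [1, Section 5.4].

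This suggests a question that does not seem to have been asked: *do the two networks also share the shape of their optimization problems?* A common stationary point might be a local maximum in one network and a saddle in the other. Two good operating points might be separated by a valley in the downlink and joined by a ridge in the uplink. The feasible sets usually have different dimensions, so the matter cannot be settled by a change of variables.

We study the question for the maximin problem. The order of optimization matters, because the minimax values of the two networks can differ (Section 4.1.1). Our results are the following.

1. For the weighted sum rate, the maximin values are equal in every interference network. The constraints may be any polar pair of convex sets as in Section 2.1, and the number of streams per link may be limited. No time sharing is used.
2. The two problems have homotopy equivalent superlevel sets at every level. Passing to the dual network therefore removes no peak and makes no valley shallower.
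3. Among the utilities of Section 2.2, these statements hold for all networks exactly when the utility is quasiconvex in the inverse stream SINRs.
4. When both noise sets are products over the links, they hold for every continuous nondecreasing function of the rates.

To our knowledge, the first result is new for nonconvex multi-stream networks beyond a single linear constraint. The second appears to be new for MIMO networks even under a sum-power constraint.

The proof constructs one function of the downlink and uplink transmit covariances whose partial maxima are the two objectives. Several ingredients have precedents. The dual link algorithm [13] obtains monotone ascent under a sum-power constraint from the convexity of the rate in the interference. Khan [14] conjugates a single-stream rate in the interference and obtains a function of the product of signal power and interference price. Our function depends on a matrix version of that product, through the indirect utility of consumer theory [15]. For separable scalar utilities, a curvature condition equivalent to convexity in the inverse SINR appears in interference pricing [16]. Comparing the two partial optima of one function is the idea of Toland's duality [17], and comparing the topology of the two sides of a relation goes back to Dowker [18].

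Section 2 gives the model, Section 3 the theorems, Section 4 their applications, and Section 5 the proofs.

We write $A=(A_1,\dots,A_K)$ for a tuple of matrices and $\langle A,B\rangle=\sum_k\operatorname{tr}(A_kB_k)$. The orders $\succeq$ and $\succ$ apply to each element of a tuple. The vector $\lambda(A)$ lists the eigenvalues of a Hermitian tuple link by link. Operations on vectors, such as $1/x$, are componentwise, and $y\cdot x$ is the inner product.

## 2. System Model

There are $K$ links. In the downlink, link $k$ has $N_k$ transmit and $M_k$ receive antennas, and $H_{ki}\in\mathbb C^{M_k\times N_i}$ is the channel from transmitter $i$ to receiver $k$. In the uplink, the channel from $i$ to $k$ is $H_{ik}^H$. The transmit and noise covariances are $Q,R$ in the downlink and $\Sigma,\Omega$ in the uplink. Signals are Gaussian and interference is treated as noise, so the interference plus noise covariances are

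$$S_k=R_k+\sum_{i\ne k}H_{ki}Q_iH_{ki}^H,\qquad \Psi_k=\Omega_k+\sum_{i\ne k}H_{ik}^H\Sigma_iH_{ik}. \tag{1}$$

As in [1,5], interference cancellation is modeled by setting cross channels to zero.

Link $k$ carries at most $d_k\ge1$ streams, that is, $\operatorname{rank}Q_k\le d_k$ and $\operatorname{rank}\Sigma_k\le d_k$. These *rank bounds* are void if $d_k\ge\max(M_k,N_k)$. Put $n=\sum_kd_k$.

Factor $H_{kk}Q_kH_{kk}^H=A_kA_k^H$ with $A_k\in\mathbb C^{M_k\times d_k}$. We may multiply $A_k$ from the right by any unitary matrix. For $S_k\succ0$, the *stream SINRs* $\gamma_{k1},\dots,\gamma_{kd_k}$ are the eigenvalues of $A_k^HS_k^{-1}A_k$, and the rate of the link is

$$r_k(\gamma)=\sum_j\log(1+\gamma_{kj})=\log\left|I+S_k^{-1}H_{kk}Q_kH_{kk}^H\right|.$$

We collect the stream SINRs in $\gamma_D(R,Q)\in[0,\infty)^n$ and define $\gamma_U(\Omega,\Sigma)$ in the same way for the uplink.

### 2.1. Polar Constraints

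The *noise sets* $\mathcal R$ and $\mathcal O$ of the downlink and uplink are compact convex sets of positive semidefinite tuples. Each contains a positive definite tuple, so its positive definite elements are dense in it. Their support functions are

$$h_{\mathcal R}(\Sigma)=\max_{R\in\mathcal R}\langle R,\Sigma\rangle,\qquad h_{\mathcal O}(Q)=\max_{\Omega\in\mathcal O}\langle\Omega,Q\rangle .$$

Given $P>0$, the noise set of each network defines the transmit constraint of the other:

$$\bar{\mathcal Q}=\{Q\succeq0:h_{\mathcal O}(Q)\le P\},\qquad \bar{\mathcal S}=\{\Sigma\succeq0:h_{\mathcal R}(\Sigma)\le P\}. \tag{2}$$

The feasible sets $\mathcal Q\subseteq\bar{\mathcal Q}$ and $\mathcal S\subseteq\bar{\mathcal S}$ consist of the tuples that also obey the rank bounds. The pairing (2) is the matrix form of antiblocking duality [19]. It covers general convex transmit constraints as well as the constraints of [1].

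**Lemma 1.**

(a) Let $\mathcal X$ be a compact convex set of positive semidefinite tuples that contains a positive definite tuple. Suppose that $0\preceq Q'\preceq Q\in\mathcal X$ implies $Q'\in\mathcal X$. Then $\mathcal X=\bar{\mathcal Q}$ for some noise set $\mathcal O$.

(b) Let $C\succ0$ and $P=\langle C,C\rangle$. Let $\mathbb RC,\mathcal Z,\mathcal Z^\perp$ be mutually orthogonal subspaces that together span the Hermitian tuples. Then $\mathcal O=\{\Omega\succeq0:\Omega\preceq C+Z^\perp\text{ for some }Z^\perp\in\mathcal Z^\perp\}$ is a noise set, and

$$\bar{\mathcal Q}=\{Q\succeq0:Q\preceq C+Z\text{ for some }Z\in\mathcal Z\}.$$

**Proof.** See Appendix A. ∎

Part (b) applies equally to $\mathcal R$ and $\bar{\mathcal S}$, with data $B,\mathcal Y,\mathcal Y^\perp$ and $\langle B,B\rangle=P$. Thus the *linear conic constraints* of [1] with $B,C\succ0$ are a special case of (2).

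### 2.2. Utilities and Landscapes

A *utility* is a continuous nondecreasing function $u:[0,\infty)^n\to[-\infty,\infty)$ with two further properties. It is *symmetric*, meaning invariant under permutations of the streams within each link. Also, a small relative loss of SINR costs little: for all real $s<t$ there is $\theta\in(0,1)$ such that, for all $\gamma$,

$$u(\gamma)\ge t\ \Longrightarrow\ u(\theta\gamma)\ge s. \tag{3}$$

Since $r_k(\theta\gamma)\ge\theta r_k(\gamma)$, the weighted sum rate, the minimum rate, and the α-fair utilities of Section 4.2.1 all qualify.

The *landscapes* of the two networks are the worst-case utilities

$$F_D(Q)=\inf_{R\in\mathcal R,\ R\succ0}u(\gamma_D(R,Q)),\qquad F_U(\Sigma)=\inf_{\Omega\in\mathcal O,\ \Omega\succ0}u(\gamma_U(\Omega,\Sigma)), \tag{4}$$

defined on $\mathcal Q$ and $\mathcal S$. They are infima of continuous functions, hence upper semicontinuous, and they attain their maxima. If $\mathcal R$ is a single point, maximizing $F_D$ is ordinary utility maximization with known noise.

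We call the landscapes *equivalent* if there are homotopy equivalences

$$\phi_t:\{F_D>t\}\to\{F_U>t\},\qquad t\in\mathbb R,$$

such that, for $s<t$, the restriction of $\phi_s$ to $\{F_D>t\}$ is homotopic to $\phi_t$ within $\{F_U>s\}$. One superlevel set is then empty exactly when the other is, so the maxima agree.

## 3. Maximin Duality with Polar Constraints

**Theorem 1.** Fix $K$, the stream numbers $d_k$, and a utility $u$. The following statements are equivalent.

(a) The function $x\mapsto u(1/x)$ is quasiconvex on $(0,\infty)^n$.

(b) The landscapes $F_D$ and $F_U$ are equivalent for all antenna numbers, channel matrices, noise sets, and $P>0$.

(c) We have $\max F_D=\max F_U$ for all antenna numbers, channel matrices, and linear conic constraints with $B,C\succ0$.

**Remark 1.** The function $\log(1+1/x)$ is convex, so (a) holds for the weighted sum rate $W=\sum_kw_kr_k$ with $w_k\ge0$. Hence, in every network,

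$$\max_{Q\in\mathcal Q}\ \inf_{R\in\mathcal R,\,R\succ0}W(\gamma_D(R,Q))=\max_{\Sigma\in\mathcal S}\ \inf_{\Omega\in\mathcal O,\,\Omega\succ0}W(\gamma_U(\Omega,\Sigma)). \tag{5}$$

Condition (a) also holds for the negative weighted sum of mean square errors, $-\sum_{k,j}w_k/(1+\gamma_{kj})$.

For functions of the rates, quasiconvexity is unnecessary when the noise covariances of different links vary independently.

**Theorem 2.** Suppose that $\mathcal R=\prod_k\mathcal R_k$ and $\mathcal O=\prod_k\mathcal O_k$. Let $u=f(r_1,\dots,r_K)$, where $f:[0,\infty)^K\to[-\infty,\infty)$ is continuous and nondecreasing. Condition (3) is not required. Then $F_D$ and $F_U$ are equivalent for all channel matrices and stream numbers. Moreover, the two networks can guarantee the same rate vectors against all admissible noise covariances.

We next state what equivalence means for local optima. A *peak* of height $t\in\mathbb R$ of a landscape $F$ is a nonempty compact connected set on which $F=t$, with $F<t$ on the rest of some neighborhood. Every strict local maximizer is a peak. We allow sets because a transmit covariance can have components that do not affect the utility. The *pass height* between two peaks is the supremum of the levels $s$ at which both lie in one component of $\{F>s\}$.

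**Corollary 1.** Under condition (a) of Theorem 1, or under the assumptions of Theorem 2, there is a bijection between the peaks of $F_D$ and those of $F_U$ that preserves all heights and all pass heights.

**Proof.** See Appendix B. ∎

## 4. Applications

### 4.1. Relationship to Existing Work

#### 4.1.1. The Order of Optimization

Theorem 1 of [1] asserts the analog of (5) with the infimum outside. That version fails in general, and we do not use it.

Take two scalar links with all four channel coefficients equal to one, the sum rate as utility, $B=C=(1,1)$, and $\mathcal Y^\perp=\mathcal Z=\{0\}$. The downlink has worst-case noise $(1,1)$ and powers $q_1,q_2\le1$. Its sum rate

$$\log\frac{(1+q_1+q_2)^2}{(1+q_1)(1+q_2)}$$

is nondecreasing in both powers on this square. The downlink value is therefore $\log(9/4)$ in either order.

In the uplink, the transmit powers and the noise powers each sum to at most 2. If the noise is chosen first, the transmitters can put all power on a link whose noise is at most 1 and obtain at least $\log3$. If the powers are chosen first, the value is $\log(9/4)$ by (5).

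#### 4.1.2. Sum-Power Duality

For $\mathcal R=\{I\}$ and $\mathcal O=\{I\}$, both networks have white noise and a sum-power constraint. The last statement of Theorem 2 is then the rate duality of [5]. The first statement adds that the landscapes are equivalent for every continuous nondecreasing function of the rates, including the minimum rate.

#### 4.1.3. Broadcast and Multiple Access Channel

Model dirty paper coding by $H_{ki}=H_k$ for $i\le k$ and $H_{ki}=0$ for $i>k$. Let $0=w_0\le w_1\le\dots\le w_K$ and $d_k\ge M_k$. Suppose that all tuples in $\mathcal O$ have the form $(\Omega_0,\dots,\Omega_0)$, so that the transmit constraint acts on $\sum_kQ_k$. The uplink weighted sum rate is

$$\sum_k(w_k-w_{k-1})\log\Big|I+\Omega_0^{-1}\sum_{i\ge k}H_i^H\Sigma_iH_i\Big|,$$

which is concave in $\Sigma$. Thus $F_U$ is concave on the convex set $\mathcal S=\bar{\mathcal S}$. By Theorem 1, every nonempty set $\{F_D>t\}$ is contractible. This holds for every downlink noise set, although neither the downlink objective nor its rank-constrained domain need have any convexity.

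### 4.2. Novel Results

#### 4.2.1. A Fairness Threshold

For $\alpha\ge0$, let $f_\alpha(r)=r^{1-\alpha}/(1-\alpha)$, with $f_1(r)=\log r$.

**Corollary 2.** Let $K\ge2$ and $w_k>0$ for all $k$. For any stream numbers, the statements of Theorem 1 hold for $u=\sum_kw_kf_\alpha(r_k)$ if and only if $\alpha\le2$. They fail for $u=\min_kr_k$.

**Proof.** See Appendix C. ∎

Proportional fairness ($\alpha=1$) and the harmonic mean rate ($\alpha=2$) therefore have an exact dual under per-antenna, per-link, and shaping constraints. For fairer members of the family, the duality fails for some constraints.

#### 4.2.2. Worst-Case Noise in Arbitrary Networks

Let $\mathcal R=\{R\succeq0:\operatorname{tr}R_k\le\sigma_k^2\ \forall k\}$ with $\sigma_k>0$, and let $\mathcal O=\{I\}$. The downlink has a sum-power constraint and faces noise of bounded power but unknown spatial signature. The uplink has known white noise and the constraint

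$$\sum_k\sigma_k^2\,\lambda_{\max}(\Sigma_k)\le P .$$

By Theorem 2, the robust downlink has the same rate region as this uplink, and equivalent landscapes. Such reductions of the optimal value were known for a single link [20] and for dirty paper coding [1, Appendix G]. The present one covers linear precoding and interfering cells.

#### 4.2.3. Stream Limits

Consider an α-fair utility with $\alpha\le2$. Once $d_k\ge M_k$ for all $k$, the uplink problem does not depend on the $d_k$. Hence imposing $\operatorname{rank}Q_k\le M_k$ in the downlink gives a landscape equivalent to the unrestricted one. For single-antenna receivers, beamforming has the same peak and pass heights as optimization over all covariances. Both are described by a function of $K$ real variables, for any number of transmit antennas.

## 5. Proof of the Theorems

### 5.1. Standard Tools

We use three facts from matrix analysis.

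**(F1)** For $S,E\succ0$, we have $AEA^H\preceq S$ if and only if $A^HS^{-1}A\preceq E^{-1}$. Both say that $\|S^{-1/2}AE^{1/2}\|\le1$.

**(F2)** The ordered eigenvalues of a Hermitian matrix are continuous, and they are monotone with respect to $\preceq$.

**(F3)** Let $\mathcal C\subseteq\mathbb R^n$ be convex and symmetric. If $\lambda(E)\in\mathcal C$, then the diagonal of $E$ in any orthonormal bases lies in $\mathcal C$, because it is a convex combination of permuted eigenvalue vectors. It follows that $\{E:\lambda(E)\in\mathcal C\}$ is convex, by taking diagonals in the eigenbases of a convex combination [21].

The topological tool is Browder's selection argument [22].

**Lemma 2.** Let $X$ be a metric space, $Y$ a finite-dimensional real vector space, and $\mathcal P\subseteq X\times Y$. Suppose that every slice $\{y:(x,y)\in\mathcal P\}$ is nonempty and convex, and every slice $\{x:(x,y)\in\mathcal P\}$ is open. Then there is a continuous $\sigma:X\to Y$ whose graph lies in $\mathcal P$, and the projection $\mathcal P\to X$ is a homotopy equivalence.

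**Proof.** The open slices cover $X$. Take a locally finite partition of unity $(\beta_y)$ subordinate to them, and set $\sigma(x)=\sum_y\beta_y(x)y$. By convexity, the graph of $\sigma$ lies in $\mathcal P$. Moving $y$ along the segment to $\sigma(x)$ is a deformation retraction of $\mathcal P$ onto this graph. ∎

### 5.2. A Function Shared by Both Networks

For $y\in[0,\infty)^n$ and $t\in\mathbb R$, define

$$\kappa(y)=\inf\{u(1/x):x>0,\ y\cdot x\le1\},\qquad \mathcal L_t=\{x>0:u(1/x)<t\}. \tag{6}$$

**Lemma 3.** The function $\kappa$ is symmetric, nondecreasing, quasiconcave, and lower semicontinuous. Moreover,

$$\kappa(y)\ge t\iff y\cdot x\ge1\ \text{ for all }x\in\mathcal L_t. \tag{7}$$

**Proof.** Symmetry and monotonicity follow from the definition. Also by definition, $\kappa(y)\ge t$ means that $y\cdot x>1$ on $\mathcal L_t$. Since $\mathcal L_t$ is open, this is equivalent to $y\cdot x\ge1$ on $\mathcal L_t$. This proves (7), and hence quasiconcavity.

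Now let $\kappa(y)>s_0$ for a real $s_0$. Choose $s_0<s<t\le\kappa(y)$ and take $\theta$ from (3). If $\theta y\cdot x\le1$, then $u(1/(\theta x))\ge t$, so $u(1/x)\ge s$. Thus $\kappa(\theta y)\ge s$. Every $y'\ge0$ close enough to $y$ satisfies $y'\ge\theta y$, and therefore $\kappa(y')>s_0$. ∎

Let $Q,\Sigma\succeq0$, where at least one of the two tuples obeys the rank bounds. Let $z_k$ list the nonzero eigenvalues of $\Sigma_kH_{kk}Q_kH_{kk}^H$ in decreasing order, padded with zeros to length $d_k$. The vector $z=z(Q,\Sigma)\ge0$ is continuous by (F2). Define

$$\ell_{ki}=\operatorname{tr}(\Sigma_kH_{ki}Q_iH_{ki}^H),\qquad \ell=\sum_k\sum_{i\ne k}\ell_{ki},\qquad \Gamma(Q,\Sigma)=\kappa\Big(\frac{z}{P+\ell}\Big). \tag{8}$$

Exchanging the roles of downlink and uplink leaves $z$ and $\ell$ unchanged, so both networks give the same function $\Gamma$.

If $Q$ obeys the rank bounds, then

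$$z=\lambda(J),\qquad J_k=A_k^H\Sigma_kA_k .$$

For fixed $Q$, the map $\Sigma\mapsto J/(P+\ell)$ is linear-fractional with a positive denominator. By Lemma 3 and (F3), the set $\{\Sigma\in\bar{\mathcal S}:\Gamma(Q,\Sigma)>t\}$ is therefore convex.

**Lemma 4.** If $u(1/x)$ is quasiconvex, then for all $Q\in\mathcal Q$ and $\Sigma\in\mathcal S$,

$$F_D(Q)=\max_{\Sigma'\in\bar{\mathcal S}}\Gamma(Q,\Sigma'),\qquad F_U(\Sigma)=\max_{Q'\in\bar{\mathcal Q}}\Gamma(Q',\Sigma).$$

In particular, both landscapes are continuous.

**Proof.** By symmetry, it suffices to treat $F_D$. Fix $Q\in\mathcal Q$.

*Every $\Sigma\in\bar{\mathcal S}$ gives a lower bound.* Let $R\in\mathcal R$ be positive definite, and let $\gamma=\gamma_D(R,Q)$. Choose $A_k$ so that $A_k^HS_k^{-1}A_k=\operatorname{diag}(\gamma_k)$. For $\delta>0$, put $x=1/(\gamma+\delta)$. By (F1), $A_k\operatorname{diag}(x_k)A_k^H\preceq S_k$. If $\zeta$ is the diagonal of $J$, it follows that

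$$\zeta\cdot x\le\langle\Sigma,S\rangle=\langle\Sigma,R\rangle+\ell\le P+\ell .$$

By (6), and then by (F3) applied to a superlevel set of $\kappa$,

$$u(\gamma+\delta)\ge\kappa\Big(\frac{\zeta}{P+\ell}\Big)\ge\Gamma(Q,\Sigma).$$

Letting $\delta\to0$ and taking the infimum over $R$ gives $F_D(Q)\ge\Gamma(Q,\Sigma)$.

*Some $\Sigma$ attains the bound.* Put $t=F_D(Q)$. We may assume that $t$ is finite. If $\mathcal L_t$ is empty, every $\Sigma$ has $\Gamma\ge t$ by (7). Otherwise, consider

$$\mathcal B=\{S\succ0:\ S_k\succeq A_kE_kA_k^H\ \forall k,\text{ for some Hermitian tuple }E\text{ with }\lambda(E)\in\mathcal L_t\}.$$

The set $\mathcal L_t$ is symmetric, and it is convex by assumption. By (F3), $\mathcal B$ is convex. It is nonempty and is unchanged by unitary rotations of the $A_k$.

By (F1) and (F2), every $S\in\mathcal B$ gives a utility below $t$. Hence $\mathcal B$ is disjoint from the convex set of tuples $S$ obtained from (1) with $R\in\mathcal R$, $R\succ0$. Separating the two sets yields a nonzero Hermitian tuple $\Sigma$ with

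$$\langle\Sigma,S\rangle\ge h_{\mathcal R}(\Sigma)+\ell(Q,\Sigma)\qquad\text{for all }S\in\mathcal B. \tag{9}$$

Since $\mathcal B$ is closed under adding positive semidefinite tuples, $\Sigma\succeq0$. Then $h_{\mathcal R}(\Sigma)>0$, and we scale $\Sigma$ so that $h_{\mathcal R}(\Sigma)=P$.

Now choose $A_k$ so that $J_k=\operatorname{diag}(z_k)$. For $x\in\mathcal L_t$ and $\delta>0$, the tuple $S_k=A_k\operatorname{diag}(x_k)A_k^H+\delta I$ lies in $\mathcal B$. Inserting it in (9) and letting $\delta\to0$ gives $z\cdot x\ge P+\ell$. By (7), $\Gamma(Q,\Sigma)\ge t$.

Finally, the formula shows that $F_D$ is lower semicontinuous. It is upper semicontinuous by (4). ∎

### 5.3. Enforcing the Rank Bounds

Lemma 4 ignores the rank bounds in the maximization. The next lemma restores them without changing the topology.

**Lemma 5.** Let $\mathcal W$ be either $\bar{\mathcal S}$ or the cone of all $\Sigma\succeq0$. Let $\psi(Q,\Sigma,z)$ be lower semicontinuous, nonincreasing in $\Sigma$, and nondecreasing in $z$. Suppose that

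$$\bar{\mathcal P}=\{(Q,\Sigma)\in\mathcal Q\times\mathcal W:\psi(Q,\Sigma,z(Q,\Sigma))>0\}$$

has a convex slice for each fixed $Q$. Let $X$ be its projection to $\mathcal Q$, and let $\mathcal P$ be the subset of $\bar{\mathcal P}$ on which $\Sigma$ obeys the rank bounds. Then the projection $\mathcal P\to X$ is a homotopy equivalence.

**Proof.** By Lemma 2, the projection $\bar{\mathcal P}\to X$ is a homotopy equivalence. It remains to show the same for the inclusion $\mathcal P\subseteq\bar{\mathcal P}$.

With $G_k=\Sigma_k^{1/2}H_{kk}Q_kH_{kk}^H\Sigma_k^{1/2}$ and $\varepsilon>0$, put

$$\Sigma_k^\varepsilon=\Sigma_k^{1/2}G_k(G_k+\varepsilon I)^{-1}\Sigma_k^{1/2}=\Sigma_kA_k(J_k+\varepsilon I)^{-1}A_k^H\Sigma_k .$$

The first expression shows that $\Sigma^\varepsilon$ is continuous in $(Q,\Sigma,\varepsilon)$ and that $0\preceq\Sigma^\varepsilon\preceq\Sigma$. The second shows that $\Sigma^\varepsilon$ obeys the rank bounds and that $z(Q,\Sigma^\varepsilon)=z^2/(z+\varepsilon)$.

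Consider the condition

$$\psi\big(Q,\Sigma,z^2/(z+\varepsilon)\big)>0 .$$

For each point of $\bar{\mathcal P}$, it holds on a nonempty interval of $\varepsilon>0$. For each $\varepsilon$, it holds on an open subset of $\bar{\mathcal P}$. Lemma 2 provides a continuous choice $\varepsilon(Q,\Sigma)$.

For this choice, every $\Sigma'$ with $\Sigma^\varepsilon\preceq\Sigma'\preceq\Sigma$ satisfies $(Q,\Sigma')\in\bar{\mathcal P}$, by (F2) and the monotonicity of $\psi$. It also satisfies $\operatorname{rank}\Sigma_k'\le\operatorname{rank}\Sigma_k$. The straight-line homotopy from $\Sigma$ to $\Sigma^\varepsilon$ thus stays in $\bar{\mathcal P}$ and ends in $\mathcal P$. It stays in $\mathcal P$ whenever it starts there. Its end map is therefore a homotopy inverse of the inclusion. ∎

### 5.4. Proof of Theorem 1

**(a) implies (b).** Let

$$\mathcal P_t=\{(Q,\Sigma)\in\mathcal Q\times\mathcal S:\Gamma(Q,\Sigma)>t\}.$$

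Apply Lemma 5 with $\mathcal W=\bar{\mathcal S}$ and $\psi=\kappa(z/(P+\ell(Q,\Sigma)))-t$. The slices are convex by Section 5.2, and $X=\{F_D>t\}$ by Lemma 4. The same argument applies to the uplink and produces the same set $\mathcal P_t$. Both projections

$$\{F_D>t\}\longleftarrow\mathcal P_t\longrightarrow\{F_U>t\}$$

are therefore homotopy equivalences. Let $\phi_t$ be a homotopy inverse of the left projection, followed by the right projection. The projections commute with the inclusions between levels, so the maps $\phi_t$ commute with them up to homotopy.

**(b) implies (c).** This follows from Lemma 1(b).

**(c) implies (a).** Suppose that (a) fails. Then there are $x^1,x^2>0$ and a convex combination $x^0$ of them such that

$$u(1/x^0)>\max\{u(1/x^1),u(1/x^2)\}.$$

Take $M_k=N_k=d_k$, no cross channels, and $H_{kk}=\operatorname{diag}(x_k^0)^{-1/2}$. Let $B=C=I$ and $\mathcal Y^\perp=\mathcal Z=\{0\}$, so that $P=n$. The constraints are

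$$Q\preceq I,\qquad R\preceq I,\qquad \langle I,\Sigma\rangle\le n,\qquad \langle I,\Omega\rangle\le n .$$

In the downlink, $F_D(I)=u(1/x^0)$.

Let $\Sigma$ be feasible, and put $T_k=(H_{kk}^H\Sigma_kH_{kk})^{1/2}$. The linear function $x\mapsto\sum_k\operatorname{tr}(T_k\operatorname{diag}(x_k)T_k)$ equals $\langle I,\Sigma\rangle\le n$ at $x^0$. It is therefore at most $n$ at $x^i$ for some $i\in\{1,2\}$. For $0<\theta<1$, the noise

$$\Omega_k=\theta\,T_k\operatorname{diag}(x_k^i)T_k+(1-\theta)I$$

is feasible and positive definite. The uplink SINRs are the eigenvalues of $T_k\Omega_k^{-1}T_k$, so (F1) and (F2) give $F_U(\Sigma)\le u(1/(\theta x^i))$. Letting $\theta\to1$, we obtain

$$\max F_U\le\max\{u(1/x^1),u(1/x^2)\}<\max F_D .$$

Thus (c) fails. ∎

### 5.5. Proof of Theorem 2

Let $r_k^D(Q)$ be the landscape (4) for the utility $r_k$, that is, the rate guaranteed on link $k$. It is continuous by Lemma 4. Since $\mathcal R$ is a product and $f$ is continuous and nondecreasing,

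$$F_D=f(r_1^D,\dots,r_K^D).$$

In particular, $F_D$ is continuous. For $\rho\in[0,\infty)^K$, let $\mathcal I=\{k:\rho_k>0\}$ and

$$\mathcal Q(\rho)=\{Q\in\mathcal Q:r_k^D(Q)>\rho_k\ \forall k\in\mathcal I\}.$$

Define $\mathcal S(\rho)$ likewise for the uplink. We first connect these two sets by homotopy equivalences and then let $\rho$ vary.

*Step 1: certificates for the rates.* Let $\kappa_k$ be the function (6) for the rate of the single link $k$. For $k\in\mathcal I$, put

$$c_k=\sup\{m>0:\kappa_k(z_k/m)>\rho_k\},\qquad \sup\emptyset=0 .$$

This is finite, because $\kappa_k(y)\le d_k\log(1+\sum_jy_j)$. By Lemma 3, for $m>0$,

$$c_k>m\iff\kappa_k(z_k/m)>\rho_k. \tag{10}$$

Hence $c_k$ is a nondecreasing, positively homogeneous, lower semicontinuous function of $z_k$. It is nonincreasing in $\rho_k$.

Write $a_k=h_{\mathcal R_k}(\Sigma_k)$ and $b_k=h_{\mathcal O_k}(Q_k)$, and consider the inequality

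$$c_k>m_k:=a_k+\sum_{i\ne k}\ell_{ki}. \tag{11}$$

For fixed $Q$, the quantity $m_k$ is the support function at $\Sigma_k$ of the shifted noise set $\mathcal R_k+\sum_{i\ne k}H_{ki}Q_iH_{ki}^H$. Apply Lemma 4 to link $k$ alone with this noise set. The guaranteed rate is still $r_k^D(Q)$, by density of the positive definite elements of $\mathcal R_k$. We find that $r_k^D(Q)>\rho_k$ exactly when some $\Sigma_k\succeq0$ has $m_k\le P<c_k$. By homogeneity, this holds exactly when some $\Sigma_k\succeq0$ satisfies (11).

The solutions $\Sigma_k$ of (11) form a convex set. Indeed, they are nonzero and have $m_k>0$. The pairs $(J_k,m)$ with $m>0$ that satisfy (10) form the cone over a convex set, by (F3). This cone is closed under decreasing $m$ to a smaller positive value, and $m_k$ is convex in $\Sigma_k$.

Let $\mathcal T_D(\rho)$ consist of the pairs with $Q\in\mathcal Q$ and rank-bounded $\Sigma\succeq0$ that satisfy (11) for all $k\in\mathcal I$. Apply Lemma 5 with $\psi=\min_{k\in\mathcal I}(c_k-m_k)$, or $\psi=1$ if $\mathcal I$ is empty. It shows that the projection $\mathcal T_D(\rho)\to\mathcal Q(\rho)$ is a homotopy equivalence. Define $\mathcal T_U(\rho)$ symmetrically, with $\Sigma\in\mathcal S$, rank-bounded $Q\succeq0$, and $c_k>b_k+\sum_{i\ne k}\ell_{ik}$.

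*Step 2: power control.* Let $\mathcal M(\rho)$ consist of the rank-bounded pairs $Q,\Sigma\succeq0$ for which some $p\in(0,\infty)^K$ satisfies

$$\sum_kb_kp_k<P,\qquad c_kp_k>a_k+\sum_{i\ne k}\ell_{ki}p_i\quad(k\in\mathcal I). \tag{12}$$

If the first inequality is relaxed to $\le$, these conditions say that $((p_kQ_k)_k,\Sigma)\in\mathcal T_D(\rho)$. Taking all $p_k$ equal and slightly below 1 shows that $\mathcal T_D(\rho)\subseteq\mathcal M(\rho)$.

Lemma 2 gives a continuous solution $p(Q,\Sigma)$ of (12) on $\mathcal M(\rho)$. Consider the homotopy $Q_k\mapsto(1-\tau+\tau p_k)Q_k$ for $0\le\tau\le1$. It stays in $\mathcal M(\rho)$, which is invariant under positive scalings of the $Q_k$, and it ends in $\mathcal T_D(\rho)$. It stays in $\mathcal T_D(\rho)$ if it starts there, because the conditions on $p$ are convex. The inclusion is thus a homotopy equivalence.

The uplink leads to the same set $\mathcal M(\rho)$, by the transposition argument of SINR duality [2]. Links outside $\mathcal I$ do not affect the solvability of (12), since their $p_k$ can be made arbitrarily small. Restrict all vectors to $\mathcal I$, and let $L$ have diagonal entries $c_k$ and off-diagonal entries $-\ell_{ki}$. Then (12) is solvable if and only if

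$$L\text{ is invertible},\qquad L^{-1}\ge0\text{ entrywise},\qquad b^TL^{-1}a<P. \tag{13}$$

For necessity, $p>0$ and $Lp>a\ge0$ make $L\operatorname{diag}(p)$ strictly diagonally dominant with a positive diagonal. The Neumann series gives $L^{-1}\ge0$, so $p\ge L^{-1}a$. For sufficiency, take $p=L^{-1}(a+\delta\mathbf 1)$ with small $\delta>0$.

Condition (13) is unchanged when $L$ is transposed and $a,b$ are exchanged. We therefore have a chain of homotopy equivalences

$$\mathcal Q(\rho)\longleftarrow\mathcal T_D(\rho)\hookrightarrow\mathcal M(\rho)\hookleftarrow\mathcal T_U(\rho)\longrightarrow\mathcal S(\rho). \tag{14}$$

The region of guaranteed downlink rates is the closure of $\{\rho:\mathcal Q(\rho)\ne\emptyset\}$, and likewise for the uplink. By (14), the two regions agree.

*Step 3: gluing.* Fix $t$. The open sets $\mathcal Q(\rho)$ with rational $\rho$ and $f(\rho)>t$ have union $\{F_D>t\}$. A finite intersection of them is the set $\mathcal Q(\rho)$ at the componentwise maximum of their indices. The same holds in the uplink.

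All five spaces in (14) shrink as $\rho$ grows, and the four maps commute with these inclusions. Evaluating the spaces at the maxima of finite sets of indices gives five diagrams of spaces and four maps of diagrams. We use two standard results [23, Propositions 4G.1 and 4G.2]:

- A map of diagrams that is a homotopy equivalence at every index induces a homotopy equivalence of their realizations (homotopy colimits).
- For the diagram of finite intersections of an open cover of a paracompact space, the projection from the realization to that space is a homotopy equivalence.

They turn (14) into a chain of homotopy equivalences between $\{F_D>t\}$ and $\{F_U>t\}$. Lowering $t$ only enlarges the index set, and all maps commute with the resulting inclusions. The landscapes are therefore equivalent. ∎

### 5.6. Uplink-Downlink Transformation Rule

For the weighted sum rate, the separating tuple in Lemma 4 can be written down. Suppose that $t=F_D(Q)>0$ is attained at a positive definite noise covariance, and let $S^*$ be the corresponding tuple (1).

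Taking $E_k=(A_k^HS_k^{-1}A_k+\delta I)^{-1}$ with small $\delta>0$ shows that $\mathcal B$ contains every $S\succ0$ with utility below $t$. The gradient of the utility at $S^*$ is nonzero, so $S^*$ is a smooth boundary point of $\mathcal B$. By (9), $\Sigma$ is a positive multiple of the negative gradient:

$$\Sigma_k=\nu\,w_k\Big((S_k^*)^{-1}-(S_k^*+H_{kk}Q_kH_{kk}^H)^{-1}\Big),\qquad h_{\mathcal R}(\Sigma)=P .$$

This tuple obeys the rank bounds, and so

$$F_U(\Sigma)\ge\Gamma(Q,\Sigma)=F_D(Q).$$

The formula is the known transformation at stationary points [1,5,9] and the update of the dual link algorithm [13]. Evaluated at a positive definite worst-case noise, it does not decrease the guaranteed utility under any polar constraints, whether or not $Q$ is stationary.

## 6. Conclusions and Future Work

With the transmit covariances chosen before the noise, the pairing of networks in [1] gives an exact duality for nonconvex weighted sum-rate problems. The duality preserves the homotopy types of the superlevel sets, and with them the peaks and passes. Among the utilities of Section 2.2, it holds universally for exactly those that are quasiconvex in the inverse SINRs. For product noise sets, it holds for all continuous nondecreasing functions of the rates.

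The equivalence is topological. It does not compare the sizes of basins of attraction or the speed of local algorithms, which may still favor one network. It also remains open which non-product noise sets admit a duality for every nondecreasing function of the rates.

## Appendix A. Proof of Lemma 1

(a) Let $\mathcal O=\{\Omega\succeq0:\langle\Omega,Q\rangle\le P\ \forall Q\in\mathcal X\}$. This set is closed and convex. It is bounded because $\mathcal X$ has a positive definite element, and it has a positive definite element because $\mathcal X$ is bounded. Clearly $\mathcal X\subseteq\bar{\mathcal Q}$.

Let $Q^0\succeq0$ lie outside $\mathcal X$. Then it lies outside the closed convex set $\{Q-N:Q\in\mathcal X,\ N\succeq0\}$. Strict separation gives $\Omega\succeq0$ with $\langle\Omega,Q^0\rangle>\max_{Q\in\mathcal X}\langle\Omega,Q\rangle>0$. Scaling this maximum to $P$ shows that $Q^0\notin\bar{\mathcal Q}$.

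(b) The positive semidefinite tuples of the form $C+Z^\perp$ satisfy $\langle C,C+Z^\perp\rangle=P$. Since $C\succ0$, they form a compact convex set, and so $\mathcal O$ is a noise set. For $Q\succeq0$,

$$h_{\mathcal O}(Q)=\max\{\langle\Omega,Q\rangle:\Omega\succeq0,\ \Omega\perp\mathcal Z,\ \langle C,\Omega\rangle=P\}=\min\{\mu P:Q\preceq\mu C+Z,\ Z\in\mathcal Z\}.$$

The second equality is semidefinite programming duality. The minimum is attained because $\Omega=C$ is strictly feasible. Hence $h_{\mathcal O}(Q)\le P$ exactly when $Q\preceq C+Z$ for some $Z\in\mathcal Z$. ∎

## Appendix B. Proof of Corollary 1

Both landscapes are continuous, by Lemma 4 or Section 5.5. The set $\mathcal Q$ is the continuous image of the compact convex set of precoder tuples $V_k\in\mathbb C^{N_k\times d_k}$ with $h_{\mathcal O}((V_kV_k^H)_k)\le P$. It is therefore compact and locally connected, and the same holds for $\mathcal S$. For either landscape $F$, the components of $\{F>s\}$ are thus open.

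Call a nested family $(\mathcal C_s)_{s<t}$, where $\mathcal C_s$ is a component of $\{F>s\}$, a *branch of height $t$*. For $s<s'<t$, the closure of $\mathcal C_{s'}$ lies in $\mathcal C_s$. Hence $\mathcal A=\bigcap_s\mathcal C_s$ is a nested intersection of nonempty compact connected sets, and is itself nonempty, compact, and connected. Any connected subset of $\{F\ge t\}$ that meets $\mathcal A$ lies in every $\mathcal C_s$. Branches of height $t$ therefore correspond one to one to the components of $\{F\ge t\}$.

Every peak of height $t$ is such a component. We claim that $\mathcal A$ is a peak of height $t$ exactly when some $\mathcal C_s$ belongs to no other branch of height $t$ and contains no component of $\{F>t\}$. If this condition holds, $\mathcal C_s$ is the required neighborhood. Conversely, the closures of the $\mathcal C_s$ decrease to $\mathcal A$, so by compactness they eventually lie in any given neighborhood of $\mathcal A$.

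The pass height of two peaks is the supremum of the levels at which their branches coincide. Peaks, heights, and pass heights are thus determined by the components of the sets $\{F>s\}$ and the inclusions among them. An equivalence of landscapes induces bijections of these components that respect the inclusions. ∎

## Appendix C. Proof of Corollary 2

The function

$$m(x)=\frac1{\log(1+1/x)}=\int_0^1x^{1-\tau}(1+x)^\tau\,d\tau$$

is an average of weighted geometric means of affine functions, and hence is concave. (This concavity is also used in rate surrogates; see [14, Section II].) The map $v\mapsto(\sum_j1/v_j)^{-1}$ is concave and nondecreasing for $v>0$. Therefore

$$\frac1{r_k(1/x)}=\Big(\sum_j\frac1{m(x_{kj})}\Big)^{-1}$$

is concave in $x$. The function $y\mapsto f_\alpha(1/y)$ has derivative $-y^{\alpha-2}$, so it is decreasing and, for $\alpha\le2$, convex. Thus $u(1/x)$ is convex for $\alpha\le2$.

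For the converse, set $x_{kj}=\beta d_ky_k$ with $y\in(0,\infty)^K$ and let $\beta\to\infty$. Then $\beta r_k\to1/y_k$. For $\alpha>2$,

$$\beta^{1-\alpha}u(1/x)\longrightarrow-\frac1{\alpha-1}\sum_kw_ky_k^{\alpha-1}.$$

Pointwise limits preserve quasiconvexity. This limit is strictly concave, and since $K\ge2$ it takes the same value at two distinct points. It is larger at their midpoint, so it is not quasiconvex.

For the minimum rate, $\beta u(1/x)\to1/\max_ky_k$. This limit is larger at $(2,2,1,\dots,1)$ than at $(1,3,1,\dots,1)$ and $(3,1,1,\dots,1)$, so it is not quasiconvex either. ∎

## References

1. Dotzler, A.; Riemensberger, M.; Utschick, W. Minimax duality for MIMO interference networks. *Information* **2016**, *7*, 19.
2. Viswanath, P.; Tse, D. Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality. *IEEE Trans. Inf. Theory* **2003**, *49*, 1912–1921.
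3. Vishwanath, S.; Jindal, N.; Goldsmith, A. Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels. *IEEE Trans. Inf. Theory* **2003**, *49*, 2658–2668.
4. Hunger, R.; Joham, M. A general rate duality of the MIMO multiple access channel and the MIMO broadcast channel. **2008**, arXiv:0803.2427.
5. Liu, A.; Liu, Y.; Xiang, H.; Luo, W. Duality, polite water-filling, and optimization for MIMO B-MAC interference networks and iTree networks. **2010**, arXiv:1004.2484.
6. Yu, W. Uplink-downlink duality via minimax duality. *IEEE Trans. Inf. Theory* **2006**, *52*, 361–374.
7. Yu, W.; Lan, T. Transmitter optimization for the multi-antenna downlink with per-antenna power constraints. *IEEE Trans. Signal Process.* **2007**, *55*, 2646–2660.
8. Zhang, L.; Zhang, R.; Liang, Y.C.; Xin, Y.; Poor, H.V. On Gaussian MIMO BC-MAC duality with multiple transmit covariance constraints. *IEEE Trans. Inf. Theory* **2012**, *58*, 2064–2078.
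9. Shen, K.; Yu, W. Lagrangian duality of capacity regions of broadcast and multiple-access channels. **2026**, arXiv:2612.44370.
10. Liu, A.; Liu, Y.; Xiang, H.; Luo, W. Polite water-filling for weighted sum-rate maximization in MIMO B-MAC networks under multiple linear constraints. *IEEE Trans. Signal Process.* **2012**, *60*, 834–847.
11. Chen, L.; You, S. The weighted sum rate maximization in MIMO interference networks: The minimax Lagrangian duality and algorithm. **2013**, arXiv:1309.4034.
12. Bogale, T.E.; Vandendorpe, L. Robust sum MSE optimization for downlink multiuser MIMO systems with arbitrary power constraint: Generalized duality approach. arXiv:1311.6433.
13. Li, X.; You, S.; Chen, L.; Liu, A.; Liu, Y. Dual link algorithm for the weighted sum rate maximization in MIMO interference channels. **2016**, arXiv:1604.00926.
14. Khan, A. The interference-conjugate transform: The tightest interference-linear surrogate for power control, scheduling and beamforming in wireless networks. **2026**, arXiv:2610.37794.
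15. Crouzeix, J.-P. Duality between direct and indirect utility functions: Differentiability properties. *J. Math. Econ.* **1983**, *12*, 149–165.
16. Shi, C.; Berry, R.A.; Honig, M.L. Monotonic convergence of distributed interference pricing in wireless networks. In Proceedings of the IEEE International Symposium on Information Theory, Seoul, Korea, 2009.
17. Toland, J.F. A duality principle for non-convex optimisation and the calculus of variations. *Arch. Ration. Mech. Anal.* **1979**, *71*, 41–61.
18. Dowker, C.H. Homology groups of relations. *Ann. Math.* **1952**, *56*, 84–95.
19. Fulkerson, D.R. Anti-blocking polyhedra. *J. Comb. Theory Ser. B* **1972**, *12*, 50–71.
20. Jorswieck, E.A.; Boche, H. Performance analysis of capacity of MIMO systems under multiuser interference based on worst-case noise behavior. *EURASIP J. Wirel. Commun. Netw.* **2004**, *2004*, 273–285.
21. Davis, C. All convex invariant functions of Hermitian matrices. *Arch. Math.* **1957**, *8*, 276–278.
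22. Browder, F.E. The fixed point theory of multi-valued mappings in topological vector spaces. *Math. Ann.* **1968**, *177*, 283–301.
23. Hatcher, A. *Algebraic Topology*; Cambridge University Press: Cambridge, UK, 2002.
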